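# On Slicing Redundancy for Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced measures of dependence average the mutual information between one-dimensional projections $\theta^\top X$ and $\phi^\top Y$. Recent work optimizes the joint law $\sigma$ of the two directions, under a diversity constraint that discourages slices from repeating one another. We ask how often such a slicing policy can count the same information. Throughout, $X$ and $Y$ are standard Gaussian vectors with arbitrary dependence.

For jointly Gaussian pairs, and for policies with independent directions, the largest ratio of sliced to full information is $\beta=\|\int\theta\theta^\top\otimes\phi\phi^\top d\sigma\|$. In general this formula fails. We prove that the ratio is at most $\min\{\sqrt\beta,\ \min(d_x,d_y)\beta\}$, and that neither bound can be improved. In fact, almost every finite list of slices, however long, admits data for which each slice carries nearly a fraction $1/\max(d_x,d_y)$ of the total information.

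We also determine exactly which finite families of slices never sum to more than $\mathcal I(X;Y)$. They are those that can be taken apart by successive orthogonal splits, each made on one side only. For orthonormal product bases, this is the known criterion for local distinguishability of quantum states.

## 1 Introduction

Mutual information is hard to estimate in high dimension, and slicing replaces it by an average of scalar problems. Sliced mutual information (Goldfeld and Greenewald, 2021) draws the two directions independently and uniformly. Max-sliced mutual information (Tsur et al., 2023) keeps only the best pair. Fayad and Ibrahim (2023) proposed a measure $\mathcal{SI}^*$ between the two. It optimizes over a *joint* distribution of $(\theta,\phi)$ whose marginals must be spread out in angle, and their Theorem 3 bounds it by $\mathcal I(X;Y)$.

Once the two directions are coupled, it is no longer clear what makes two slices different. Suppose that $X$ and $Y$ are standard Gaussian. The slices $(\theta,\phi)$ and $(\theta',\phi')$ read different entries of the cross-covariance as soon as $\theta\perp\theta'$ **or** $\phi\perp\phi'$. One therefore expects a Bessel inequality: slices whose tensors $\theta_i\otimes\phi_i$ are orthonormal should share out $\mathcal I(X;Y)$ among themselves. This leads to our question.

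> *How many times can a slicing policy count the same information, and which slices never count it twice?*

**Contributions.** For standard Gaussian marginals, we prove the following.

- The Bessel inequality holds for jointly Gaussian pairs and for product policies. For arbitrary pairs and policies it holds with the square root of the Bessel constant, in every dimension (Theorem 1).
- The square root is necessary, and the worst loss in given dimensions is exactly $\min(d_x,d_y)$. This loss is approached by Monte Carlo samples of the uniform policy (Theorem 2 and Corollary 2).
- A finite family of slices never overcounts if and only if its orthogonality relations satisfy a simple combinatorial condition (Theorem 3).
- For slices of higher rank, $m$ exactly orthogonal slices can overcount by $m^{1/2-o(1)}$, and never by more than $\sqrt m$ (Appendix B).

## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm, and put $d_{\min}=\min(d_x,d_y)$ and $d_{\max}=\max(d_x,d_y)$. A *slice* is a pair $(\theta,\phi)\in\mathbb S^{d_x-1}\times\mathbb S^{d_y-1}$. A *policy* is a Borel probability measure $\sigma$ on slices, with marginals $\mu$ and $\nu$. Set

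$$
\mathcal{SI}_\sigma(X;Y)=\int\mathcal I(\theta^\top X;\phi^\top Y)\,d\sigma,\qquad M_\mu=\int\theta\theta^\top d\mu,\qquad M_\nu=\int\phi\phi^\top d\nu .
$$

Mutual information is weakly lower semicontinuous, so the integrand is Borel. By data processing, it is at most $\mathcal I(X;Y)$.

The measure $\mathcal{SI}^*$ is the supremum of $\mathcal{SI}_\sigma$ over the policies that satisfy

$$
\mathbb E_{\theta,\theta'\sim\mu}\arccos|\theta^\top\theta'|\ge\omega_X,\qquad \mathbb E_{\phi,\phi'\sim\nu}\arccos|\phi^\top\phi'|\ge\omega_Y ,
$$

where the two draws are independent.

We call $(X,Y)$ **normalized** if $X\sim\mathcal N(0,I_{d_x})$, $Y\sim\mathcal N(0,I_{d_y})$ and $0<\mathcal I(X;Y)<\infty$. The joint law is otherwise arbitrary. Some normalization is needed, because if $X$ and $Y$ lie on suitable lines, then $\sigma$-almost every slice sees all of the information. Any absolutely continuous marginals can be made Gaussian by transforming $X$ and $Y$ separately, without changing $\mathcal I(X;Y)$.

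## 3 Redundancy of a Slicing Policy

### 3.1 Motivating Example

For every normalized pair, independence of the coordinates gives

$$
\sum_{a,b}\mathcal I(X_a;Y_b)\le\sum_b\mathcal I(X;Y_b)\le\mathcal I(X;Y).\tag{1}
$$

Now take $d_x=d_y=3$ and consider

$$
\mathcal I(X_1;Y_2-Y_1)+\mathcal I(X_2-X_1;Y_3)+\mathcal I(X_3-X_2;Y_1)+\mathcal I(X_3;Y_3-Y_2).\tag{2}
$$

As in (1), any two of these slices are orthogonal on one side. For jointly Gaussian pairs, (2) is at most $\mathcal I(X;Y)$. Yet there are normalized pairs for which it is arbitrarily close to $\frac43\mathcal I(X;Y)$.

The reason is that, with suitable signs, the four linear forms sum to zero on each side. We can couple $X$ and $Y$ so that the first three pairs of forms nearly agree modulo a very small period. The fourth pair then nearly agrees at no extra cost. Lemma 2 makes this precise.

### 3.2 Definition and Properties

**Definition 1.** The *redundancy* and the *Bessel constant* of a policy are

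$$
\kappa(\sigma)=\sup_{(X,Y)\text{ normalized}}\frac{\mathcal{SI}_\sigma(X;Y)}{\mathcal I(X;Y)},\qquad
\beta(\sigma)=\Big\|\int\theta\theta^\top\otimes\phi\phi^\top d\sigma\Big\|=\max_{\|C\|_F=1}\int(\theta^\top C\phi)^2d\sigma .
$$

A family of $m$ slices is *orthonormal* if the tensors $\theta_i\otimes\phi_i$ are orthonormal. Equal weights on such a family give $\beta=1/m$.

**Theorem 1.** *Every policy $\sigma$ has the following properties.*

1. *The supremum of $\mathcal{SI}_\sigma/\mathcal I$ over jointly Gaussian normalized pairs equals $\beta(\sigma)$. In particular, $\kappa(\sigma)\ge\beta(\sigma)$.*
2. *If $\sigma=\mu\otimes\nu$, then $\kappa(\sigma)=\beta(\sigma)=\|M_\mu\|\,\|M_\nu\|$.*
3. *$\kappa(\sigma)\le\min(\|M_\mu\|,\|M_\nu\|)\le d_{\min}\,\beta(\sigma)$.*
4. *$\kappa(\sigma)\le\sqrt{\beta(\sigma)}$.*

Item 3 turns the angular constraint into a strict improvement of the bound $\mathcal{SI}^*\le\mathcal I$, unless the constraint is weak.

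**Corollary 1.** *Let the constraints be feasible, and put $\omega=\max(\omega_X,\omega_Y)$. Every normalized pair satisfies*

$$
\mathcal{SI}^*(X;Y)\le1.067\sqrt{1-2\omega/\pi}\;\,\mathcal I(X;Y).
$$

*No factor smaller than $1$ can replace $1.067$ in all dimensions.*

At the value $\omega=\pi/4$ used by Fayad and Ibrahim, the best dimension-free constant thus lies between $0.707$ and $0.755$.

### 3.3 Generic Slices

Call a tuple of unit vectors *generic* if the vectors can be rescaled so that all their coordinates, taken together, are algebraically independent over $\mathbb Q$. Almost every tuple is generic.

**Theorem 2.** *Let $(\theta_1,\dots,\theta_m)$ and $(\phi_1,\dots,\phi_m)$ each be generic. For every $\eta>0$ there is a normalized pair, with a smooth positive density, such that*

$$
\mathcal I(\theta_i^\top X;\phi_i^\top Y)\ge\Big(\frac1{d_{\max}}-\eta\Big)\mathcal I(X;Y)\qquad\text{for all }i=1,\dots,m.
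$$

The fraction does not depend on the number of slices, or on how the two lists are paired.

**Corollary 2.**

1. *For every $\eta>0$, there are arbitrarily small perturbations of the $d_xd_y$ slices in (1) for which the sum exceeds $(d_{\min}-\eta)\mathcal I(X;Y)$ for some normalized pair.*
2. *In all dimensions, $\sup_\sigma\kappa/\beta=d_{\min}$. If $d_x=d_y$, then $\sup_\sigma\kappa/\sqrt\beta=1$. No dimension-free bound $\kappa\le C\beta^a$ holds with $a>1/2$.*
3. *Let $\sigma_m$ be the empirical measure of $m$ independent draws from a policy with absolutely continuous marginals. Almost surely, $\kappa(\sigma_m)\ge1/d_{\max}$ for every $m$. For the uniform product policy, $\kappa(\sigma_m)\to1/d_{\max}$ almost surely, although the policy itself has redundancy $1/(d_xd_y)$.*

Item 3 is consistent with Monte Carlo error bounds, which fix the data before the slices are drawn. It shows that no number of frozen random slices approximates the sliced information uniformly over the data, relative to $\mathcal I(X;Y)$, when $d_{\min}\ge2$. By Theorem 1(2), using all pairs $(\theta_i,\phi_j)$ from two sampled lists restores the correct limiting redundancy.

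### 3.4 When Slices Add Up

**Definition 2.** Consider slices $(\theta_i,\phi_i)$, $1\le i\le m$. A set $S$ of indices *splits* if it has a partition into nonempty sets $S_1,S_2$ such that one of the following holds:

- $\theta_i\perp\theta_j$ for all $i\in S_1$ and $j\in S_2$;
- $\phi_i\perp\phi_j$ for all $i\in S_1$ and $j\in S_2$.

The family is *decomposable* if every $S$ with $|S|\ge2$ splits.

Equivalently, repeated splitting reduces the whole family to single slices. A decomposable family is orthonormal. The family in (2) is orthonormal but does not split.

**Theorem 3.** *The inequality*

$$
\sum_{i=1}^m\mathcal I(\theta_i^\top X;\phi_i^\top Y)\le\mathcal I(X;Y)\tag{3}
$$

*holds for all normalized pairs if and only if the family is decomposable. Otherwise it fails for pairs whose density, relative to the product of the marginals, is smooth and uniformly as close to $1$ as we wish.*

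So the validity of (3) depends only on which inner products vanish. For orthonormal product bases, decomposability is the criterion of De Rinaldis (2004, Theorem 2) for the corresponding quantum states to be distinguishable by local operations and classical communication. For example, the nine domino states of Bennett et al. (1999a) give a family that violates (3).

Exact orthonormality does not even limit the violation to a constant factor.

**Proposition 1.** *For an orthonormal family of $m$ slices and a normalized pair, the left side of (3) is at most $\sqrt m\,\mathcal I(X;Y)$. For each $n\ge1$, there is an orthonormal family with $m=5^n$ and $d_x=d_y=3^n$ for which the supremum of the ratio is at least $(5/3)^n>m^{0.317}$.*

## 4 Related Work

**Sliced information.** Goldfeld et al. (2022) study slices of higher rank and their behavior in high dimension. Semenenko et al. (2026) show that uniform slicing decays with the dimension and rewards information that is repeated across coordinates. They also observe that the motivation given for $\mathcal{SI}^*$ concerns mainly the marginals of the policy, although the optimization is over joint laws. Our results quantify the role of the joint law, with both data marginals held fixed.

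**Entropy inequalities.** The first bound in Theorem 1(3) is the entropic Brascamp–Lieb inequality (Carlen et al., 2004; Carlen and Cordero-Erausquin, 2009), and Theorem 1(2) applies it twice. We claim no novelty for these two steps. Gaussians remain extremal in the forward–reverse inequalities of Courtade and Liu (2021) and in the comparisons of Aras and Courtade (2022), which maximize entropy over couplings. Our problem asks for a lower bound on projected entropies over *all* couplings. Here Gaussians miss the optimal constant by as much as a factor $d_{\min}$. To our knowledge, the square-root bound and Theorems 2 and 3 are new.

**Borrowed constructions.** The monomial lattice in the proof of Theorem 2 comes from interference alignment (Cadambe and Jafar, 2008; Motahari et al., 2014). Etkin and Ordentlich (2009) found a similar contrast between rational and irrational coefficients for interference channels. Hiding fine periodic structure in a Gaussian is familiar from Bruna et al. (2021). Proposition 1 uses the Pyramid vectors of Bennett et al. (1999b), and Appendix B uses the lifted codes of Guo et al. (2013).

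## 5 Conclusion

With Gaussian marginals, the redundancy of a slicing policy lies between its Bessel constant and the square root of that constant. Product policies attain the lower end, and small perturbations of them approach the upper end. Decomposable families are exactly those that never count information twice.

Our extremal pairs oscillate rapidly and are chosen after the slices, so these are worst-case statements. For exactly orthonormal slices of rank one, we have not determined the exponent in Proposition 1. It lies between $0.317$ and $1/2$.

## A Proofs & Mathematical Details

We write $\gamma$ for the standard Gaussian measure on the space at hand. When a finite family of slices is fixed, $\mathcal I_i$ denotes $\mathcal I(\theta_i^\top X;\phi_i^\top Y)$.

### A.1 Proof of Theorem 1

We use the geometric Brascamp–Lieb inequality in entropic form (Carlen and Cordero-Erausquin, 2009; Lehec, 2013). If $P_i$ are orthogonal projections and $c_i\ge0$ satisfy $\sum c_iP_i=I$, then every probability measure $\rho$ satisfies

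$$
\sum_ic_i\,\mathrm{KL}\big((P_i)_\#\rho\,\|\,(P_i)_\#\gamma\big)\le \mathrm{KL}(\rho\,\|\,\gamma).
$$

The same conclusion holds if $\sum c_iP_i\preceq I$, since the difference can be filled with rank-one terms.

**Lemma 1.** *Let $X$ be standard Gaussian, let $\mathcal I(X;W)<\infty$, and let $\lambda$ be a finite measure on orthogonal projections. Then*

$$
\int\mathcal I(PX;W)\,d\lambda(P)\le\Big\|\int P\,d\lambda\Big\|\;\mathcal I(X;W).
$$

*Proof.* For finitely supported $\lambda$, rescale the weights, apply the inequality above to the conditional law of $X$ given $W$, and average over $W$. For general $\lambda$, normalize it and sample from it. Both integrands are bounded, so the law of large numbers passes the inequality to the limit. $\square$

**1.** Let $C=\mathbb E[XY^\top]=\sum_as_au_av_a^\top$ be a singular value decomposition. Finiteness of the information gives $s_a<1$, and

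$$
\mathcal I(X;Y)=\sum_{p\ge1}\frac1{2p}\sum_as_a^{2p},\qquad
\mathcal I(\theta^\top X;\phi^\top Y)=\sum_{p\ge1}\frac{(\theta^\top C\phi)^{2p}}{2p}.
$$

Consider the linear map $z\mapsto\sum_az_a(\theta^\top u_a)(\phi^\top v_a)$. By Cauchy–Schwarz, its norm from $\ell^\infty$ to $L^\infty(\sigma)$ is at most $1$. The matrices $u_av_a^\top$ are orthonormal, so its norm from $\ell^2$ to $L^2(\sigma)$ is at most $\sqrt\beta$. Riesz–Thorin interpolation gives

$$
\int(\theta^\top C\phi)^{2p}d\sigma\le\beta\sum_as_a^{2p}.
$$

Summing over $p$ gives $\mathcal{SI}_\sigma\le\beta\,\mathcal I$. Conversely, let $C_0$ attain the maximum that defines $\beta$. With $C=\varepsilon C_0$, the ratio tends to $\beta$ as $\varepsilon\to0$. $\square$

**2.** Two applications of Lemma 1 give

$$
\mathcal{SI}_\sigma\le\|M_\mu\|\int\mathcal I(X;\phi^\top Y)\,d\nu\le\|M_\mu\|\,\|M_\nu\|\,\mathcal I(X;Y).
$$

Here $\beta=\|M_\mu\otimes M_\nu\|=\|M_\mu\|\,\|M_\nu\|$, and item 1 gives the reverse inequality. $\square$

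**3.** Since $\mathcal I(\theta^\top X;\phi^\top Y)\le\mathcal I(\theta^\top X;Y)$, Lemma 1 gives $\kappa\le\|M_\mu\|$. For a unit vector $u$,

$$
u^\top M_\mu u=\sum_{b=1}^{d_y}\int(\theta^\top ue_b^\top\phi)^2d\sigma\le d_y\beta .
$$

Symmetrically, $\kappa\le\|M_\nu\|\le d_x\beta$. $\square$

**4.** By the sampling argument of Lemma 1, we may assume that $\sigma$ has finitely many slices, with weights $w_i$. Put $P_i=\theta_i\theta_i^\top$ and $Q_i=\phi_i\phi_i^\top$.

We charge part of each slice to $X$ and the rest to $Y$. For $t\in[0,1]^m$, data processing gives

$$
\mathcal I_i\le t_i\,\mathcal I(P_iX;Y)+(1-t_i)\,\mathcal I(X;Q_iY).
$$

Hence, by Lemma 1,

$$
\kappa\le\min_t\Big(\Big\|\sum_iw_it_iP_i\Big\|+\Big\|\sum_iw_i(1-t_i)Q_i\Big\|\Big).
$$

Write the two norms as maxima over positive semidefinite matrices $A,B$ of trace one. The resulting expression is affine in $t$ and in $(A,B)$, and both range over compact convex sets. The minimax theorem therefore gives

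$$
\begin{aligned}
\kappa&\le\max_{A,B}\sum_iw_i\min\{\operatorname{tr}AP_i,\ \operatorname{tr}BQ_i\}\\
&\le\max_{A,B}\Big(\sum_iw_i\operatorname{tr}(AP_i)\operatorname{tr}(BQ_i)\Big)^{1/2}\\
&=\max_{A,B}\Big(\operatorname{tr}\Big[(A\otimes B)\sum_iw_iP_i\otimes Q_i\Big]\Big)^{1/2}\le\sqrt\beta .
\end{aligned}
$$

The second line uses $\min(a,b)\le\sqrt{ab}$ and Jensen's inequality. $\blacksquare$

#### A.1.1 Proof of Corollary 1

Assume that $\omega=\omega_X$. We use the elementary inequality $\arccos|t|\le\frac\pi2-\frac{69}{50}t^2$ on $[-1,1]$ (Bilyk and Matzke, 2019). For a feasible policy, it gives

$$
\|M_\mu\|^2\le\operatorname{tr}M_\mu^2=\mathbb E(\theta^\top\theta')^2\le\frac{25\pi}{69}\Big(1-\frac{2\omega}\pi\Big).
$$

Since $\sqrt{25\pi/69}<1.067$, Theorem 1(3) proves the bound.

For the converse, let $d_x=d_y=d$ and $0<p<\sqrt{1-2\omega/\pi}$. Put mass $p$ on $(e_1,e_1)$, and spread the rest equally over the slices $(e_a,e_a)$ with $a\ge2$. Each marginal has mean angle

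$$
\frac\pi2\Big(1-p^2-\frac{(1-p)^2}{d-1}\Big),
$$

which exceeds $\omega$ for large $d$. A jointly Gaussian pair in which only $X_1$ and $Y_1$ are correlated then has $\mathcal{SI}^*\ge p\,\mathcal I$. $\blacksquare$

### A.2 Proof of Theorem 2

We first turn shared integer relations into shared information.

**Lemma 2.** *Let $U:\mathbb Z^r\to\mathbb R^{d_x}$ and $V:\mathbb Z^r\to\mathbb R^{d_y}$ be injective additive maps. Suppose that each of finitely many slices has a subgroup $\Lambda_i\subset\mathbb Z^r$ of rank $s\ge1$ with*

$$
U\Lambda_i\subset\mathbb R\theta_i,\qquad V\Lambda_i\subset\mathbb R\phi_i .
$$

*Then, for every $\eta>0$, some normalized pair with a smooth positive density satisfies $\mathcal I_i\ge(s/r-\eta)\,\mathcal I(X;Y)$ for all $i$.*

*Proof.* Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(t)=e^{2\pi \mathrm it}$. Let $K_i$ be an $s\times r$ integer matrix whose rows form a basis of $\Lambda_i$. It defines a surjective homomorphism $\mathbb T^r\to\mathbb T^s$. For a random variable $Z$ on a torus, write $D(Z)$ for its relative entropy with respect to Haar measure.

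**Step 1: A noise variable on the torus.** Let $Z_0$ be uniform on $[-\delta,\delta]^r\subset\mathbb T^r$. Let $c$ bound the $\ell^1$ norms of the rows of all the $K_i$. Then $K_iZ_0$ lies in the image of $[-c\delta,c\delta]^s$, so

$$
D(Z_0)=r\log\frac1{2\delta},\qquad D(K_iZ_0)\ge s\log\frac1{2c\delta}.
$$

For small $\delta$, we thus have $D(K_iZ_0)>(s/r-\eta)D(Z_0)$ for all $i$.

The Fejér means of the density of $Z_0$ are strictly positive trigonometric polynomials. They are uniformly bounded and converge in $L^1$, so their relative entropies converge to $D(Z_0)$. Moreover, $D$ is weakly lower semicontinuous. Hence some $Z$, whose density $p$ is a strictly positive trigonometric polynomial, satisfies

$$
D(Z)>0,\qquad D(K_iZ)>(s/r-\eta)D(Z)\quad\text{for all }i.\tag{4}
$$

**Step 2: A coupling with exact marginals.** For $L>0$, define maps into $\mathbb T^r$ by

$$
A_L(x)=\big(L\,(Ue_j)^\top x\big)_{j\le r},\qquad B_L(y)=\big(L\,(Ve_j)^\top y\big)_{j\le r}.
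$$

For $k\in\mathbb Z^r\setminus\{0\}$, injectivity of $U$ gives

$$
a_k:=\int\mathrm e(k\cdot A_L)\,d\gamma=e^{-2\pi^2L^2|Uk|^2}\longrightarrow0\qquad(L\to\infty).
$$

The numbers $b_k$ defined from $B_L$ also tend to zero. By Weyl's criterion, the law of $(A_L,B_L)$ under $\gamma\otimes\gamma$ converges weakly to Haar measure on $\mathbb T^{2r}$.

Define the finite sum

$$
q_L(x,y)=1+\sum_{k\ne0}\hat p(k)\big(\mathrm e(k\cdot A_L(x))-a_k\big)\big(\mathrm e(-k\cdot B_L(y))-b_k\big).
$$

This function is real and smooth, and its Gaussian integral in either variable is $1$. Also, $q_L-p(A_L-B_L)\to0$ uniformly. For large $L$, therefore, $q_L$ is positive and is the density, relative to $\gamma\otimes\gamma$, of a pair $(X,Y)$ with standard Gaussian marginals.

**Step 3: Passing to the limit.** By Step 2,

$$
\mathcal I(X;Y)=\int q_L\log q_L\,d(\gamma\otimes\gamma)\longrightarrow\int_{\mathbb T^r}p\log p=D(Z).
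$$

Likewise, $(A_L(X),B_L(Y))$ converges in law to $(B+Z,B)$, where $B$ is Haar distributed and independent of $Z$.

By the hypothesis on $\Lambda_i$, the vector $K_iA_L(X)$ is a function of $\theta_i^\top X$, and $K_iB_L(Y)$ is a function of $\phi_i^\top Y$. Data processing and lower semicontinuity give

$$
\liminf_{L\to\infty}\mathcal I_i\ge\mathcal I(K_iB+K_iZ;K_iB)=D(K_iZ).
$$

The last equality holds because $K_iB$ is Haar distributed. By (4), every sufficiently large $L$ works. $\square$

**Remark 1.** To obtain the claim about (2), take

$$
u_1=e_1,\quad u_2=e_2-e_1,\quad u_3=e_3-e_2,\quad u_4=-e_3,\qquad (v_1,v_2,v_3,v_4)=(u_2,u_4,u_1,u_3).
$$

Set $Ue_j=u_j$ and $Ve_j=v_j$ for $j\le3$. The vector $-(1,1,1)$ is sent to $u_4$ and $v_4$. So Lemma 2 applies with $r=3$ and $s=1$.

We now prove the theorem. By symmetry, assume that $d_x\le d_y=d$. Choose multiples $a_i$ of $\theta_i$ and $b_i$ of $\phi_i$ as in the definition of genericity.

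**Step 1: Matching the dimensions.** Choose a $d_x\times(d-d_x)$ matrix $W$ and vectors $c_i\in\mathbb R^{d-d_x}$ whose entries, together with those of the $a_i$, are algebraically independent. Put

$$
\Pi=[\,I\ \ W\,],\qquad \tilde a_i=(a_i-Wc_i,\ c_i)\in\mathbb R^d,
$$

so that $\Pi\tilde a_i=a_i$. The entries of $(\tilde a,W)$ generate the same field as those of $(a,c,W)$, and there are equally many of them. So they too are algebraically independent. If $d_x=d$, this step simply sets $\Pi=I$ and $\tilde a_i=a_i$.

**Step 2: The lattice.** Introduce $N=md$ indeterminates, grouped into vectors $t_1,\dots,t_m$ of length $d$. Let $\mathcal P_n$ be the additive group of integer polynomials in these indeterminates of degree at most $n$. Identify $\mathcal P_n^{\,d}$ with $\mathbb Z^r$, where $r=d\binom{n+N}N$. For $f=(f_1,\dots,f_d)\in\mathcal P_n^{\,d}$, define

$$
Uf=\Pi f(\tilde a),\qquad Vf=f(b).
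$$

The map $V$ is injective by algebraic independence. If $Uf=0$, then for each $j\le d_x$,

$$
f_j(\tilde a)+\sum_lW_{jl}\,f_{d_x+l}(\tilde a)=0 .
$$

Algebraic independence of $(\tilde a,W)$ forces every polynomial in these equations to vanish. So $U$ is injective as well.

**Step 3: The subgroups.** Let $\Lambda_i=\{g\,t_i:g\in\mathcal P_{n-1}\}$, which has rank $s=\binom{n-1+N}N$. We have

$$
U(g\,t_i)=g(\tilde a)\,a_i\in\mathbb R\theta_i,\qquad V(g\,t_i)=g(b)\,b_i\in\mathbb R\phi_i .
$$

Finally, $s/r=n/(d(n+N))\to1/d$ as $n\to\infty$. Lemma 2 completes the proof. $\blacksquare$

#### A.2.1 Proof of Corollary 2

Tuples of vectors with algebraically dependent coordinates form a countable union of Lebesgue null sets. By polar coordinates, almost every tuple of unit vectors is therefore generic.

**1.** Perturb the $d_xd_y$ coordinate slices so that both lists are generic, and sum the inequalities of Theorem 2. The limiting factor is $d_xd_y/d_{\max}=d_{\min}$.

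**2.** Give these slices equal weights. Then $\kappa\ge1/d_{\max}$, while $\beta\to1/(d_xd_y)$ as the perturbation shrinks. Together with Theorem 1, this gives both suprema. Letting $d_x=d_y\to\infty$ rules out every exponent $a>1/2$.

**3.** Each of the two sampled lists is almost surely generic, so Theorem 2 gives the lower bound. For uniform directions, the empirical second-moment matrices converge almost surely to $I/d_x$ and $I/d_y$. Theorem 1(3) then gives $\limsup\kappa(\sigma_m)\le1/d_{\max}$. Theorem 1(2) gives the redundancy of the uniform policy. $\blacksquare$

### A.3 Proof of Theorem 3

**Sufficiency.** For a set $S$ of indices, write $X_S=(\theta_i^\top X)_{i\in S}$ and $Y_S=(\phi_i^\top Y)_{i\in S}$. Suppose that $S$ splits on the $\theta$ side. Then $X_{S_1}$ and $X_{S_2}$ are independent, so

$$
\mathcal I(X_S;Y_S)\ge\mathcal I(X_{S_1};Y_S)+\mathcal I(X_{S_2};Y_S)\ge\mathcal I(X_{S_1};Y_{S_1})+\mathcal I(X_{S_2};Y_{S_2}).
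$$

A split on the $\phi$ side gives the same conclusion. Induction and data processing prove (3).

**Necessity.** We need functions of correlated Gaussians whose dependence appears only in their full product.

**Lemma 3.** *Let $Z_1,\dots,Z_n$, with $n\ge2$, be centered jointly Gaussian variables with unit variances and correlations $\rho_{kj}$. Suppose that the graph with edges $\{k,j\}$ such that $\rho_{kj}\ne0$ is connected. Then there are bounded smooth real functions $f_j$ such that*

$$
\mathbb E\prod_{j\in T}f_j(Z_j)=\begin{cases}0,&\emptyset\ne T\subsetneq\{1,\dots,n\},\\ 1,&T=\{1,\dots,n\}.\end{cases}
$$

*Proof.* Order the vertices so that each $j\ge2$ has a neighbor $\pi(j)<j$, called its parent. This defines a spanning tree. Let $\mathrm{ch}(j)$ be the set of children of $j$.

We will choose finite symmetric sets $D_j\subset\mathbb R\setminus\{0\}$ and even functions $c_j:D_j\to\mathbb R$, and put

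$$
f_j(z)=\sum_{t\in D_j}c_j(t)\,e^{t^2/2}\,e^{\mathrm itz}.
$$

These functions are real, bounded and smooth. The Gaussian characteristic function gives

$$
\mathbb E\prod_{j\in T}f_j(Z_j)=\sum_{(t_j)\in\prod_{j\in T}D_j}\ \prod_{j\in T}c_j(t_j)e^{-t_js_j},\qquad s_j=\sum_{k<j}\rho_{kj}t_k,\tag{5}
$$

where we set $t_k=0$ for $k\notin T$.

**Step 1: Construction.** We proceed in increasing order of $j$. The set $D_j$ will be a disjoint union of symmetric sets $D_{j,b}$, indexed by *labels* $b\in\{\pm1\}^{\mathrm{ch}(j)}$. A leaf has one label. We keep the positive elements of all these sets distinct and linearly independent over the countable field generated by the correlations.

Suppose that $D_1,\dots,D_{j-1}$ have been chosen. Let $E_j$ be the finite symmetric set of values of $s_j$ obtained with $t_k\in D_k\cup\{0\}$ for $k<j$. For $j\ge2$, linear independence and $\rho_{\pi(j)j}\ne0$ imply that $s_j$ determines $t_{\pi(j)}$. We can therefore define a function $h_j$ on $E_j$ by

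$$
h_j(s_j)=\begin{cases}b_j,&\text{if }t_{\pi(j)}\in D_{\pi(j),b},\\ 0,&\text{if }t_{\pi(j)}=0.\end{cases}
$$

It is even, because negating all the $t_k$ preserves their labels. For $j=1$, put $E_1=\{0\}$ and $h_1(0)=1$.

For each label $b$, choose $D_{j,b}$ and the values of $c_j$ on it so that

$$
\sum_{t\in D_{j,b}}c_j(t)e^{-ts}=h_j(s)\prod_{l\in\mathrm{ch}(j)}\frac{b_l}2\qquad\text{for all }s\in E_j.\tag{6}
$$

To see that this is possible, let $s^{(1)},\dots,s^{(M)}$ be the nonnegative elements of $E_j$. The functions $t\mapsto\cosh(ts^{(u)})$ are linearly independent and analytic. So the matrix $[\cosh(\tau_vs^{(u)})]_{u,v}$ is invertible for almost every $\tau\in(0,\infty)^M$. Almost every choice of $\tau$ also preserves the required linear independence. Take $D_{j,b}=\{\pm\tau_1,\dots,\pm\tau_M\}$ and solve the linear system.

**Step 2: Evaluation.** In (5), fix a label $b^j$ for each $j\in T$, and sum over $t_j\in D_{j,b^j}$ in decreasing order of $j$. By (6), each summation produces a factor that depends only on the fixed labels and on $T$. Hence (5) equals

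$$
\sum_{(b^j)_{j\in T}}\ \prod_{j\in T}\Big(\chi_j\prod_{l\in\mathrm{ch}(j)}\frac{b^j_l}2\Big).
$$

Here $\chi_1=1$. For $j\ge2$, we have $\chi_j=b_j^{\pi(j)}$ if $\pi(j)\in T$, and $\chi_j=0$ otherwise.

If $T$ contains a vertex but not its parent, every term vanishes. If $T$ contains $j$ but not a child $l$ of $j$, the sign $b^j_l$ occurs exactly once, and the sum vanishes. The only nonempty set that avoids both cases is the whole tree. There every sign occurs twice, and the sum is $1$. $\square$

Now suppose that a set $S$ of size $n\ge2$ does not split. This means that the correlation graphs of $(\theta_j^\top X)_{j\in S}$ and $(\phi_j^\top Y)_{j\in S}$ are both connected. Lemma 3 gives functions $f_j$ for the first family and $g_j$ for the second. Define

$$
F(x)=\prod_{j\in S}f_j(\theta_j^\top x),\qquad G(y)=\prod_{j\in S}g_j(\phi_j^\top y),\qquad H=F+G-1,
$$

$$
r_j=1+\varepsilon f_j(\theta_j^\top x)\,g_j(\phi_j^\top y),\qquad R=\prod_{j\in S}r_j,\qquad q=R-\varepsilon^nH .
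$$

Expanding $R$ and applying Lemma 3, we get

$$
\int R\,d\gamma(y)=1+\varepsilon^nF(x),\qquad \int H\,d\gamma(y)=F(x).
$$

The symmetric identities hold for integration in $x$. So $q$ integrates to $1$ in each variable. As $\varepsilon\to0$, the functions $q$ and $r_j$ tend to $1$ uniformly. For small $\varepsilon>0$, we can therefore let $(X,Y)$ have density $q$ relative to $\gamma\otimes\gamma$. Its marginals are standard Gaussian.

All integrals below are with respect to $\gamma\otimes\gamma$. Each $r_j$ is a probability density that depends only on slice $j$, so Gibbs' inequality gives $\mathcal I_j\ge\int q\log r_j$. Using $\log u\le u-1$ and $\int H=1$, we obtain

$$
\begin{aligned}
\mathcal I(X;Y)-\sum_{j\in S}\mathcal I_j&\le\int q\log\frac qR\\
&\le\int(q-R)+\int\frac{(q-R)^2}R\\
&=-\varepsilon^n+\varepsilon^{2n}\int\frac{H^2}R .
\end{aligned}
$$

This is negative for small $\varepsilon$. In particular $\mathcal I(X;Y)>0$, so the pair is normalized and violates (3). $\blacksquare$

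### A.4 Proof of Proposition 1

The upper bound is Theorem 1(4) with $\beta=1/m$.

For the lower bound, let $\tau=(1+\sqrt5)/2$. Let $A$ and $\bar A$ be the adjacency matrices of the 5-cycle and of its complement. The eigenvalues of $A$ are $2$, $\tau^{-1}$ and $-\tau$, the last two of multiplicity two. On the corresponding eigenspaces, $\bar A$ acts as $2$, $-\tau$ and $\tau^{-1}$. Hence

$$
G=I+\tau^{-1}A,\qquad H=I+\tau^{-1}\bar A
$$

are positive semidefinite, with rank three and unit diagonal. Their entrywise product is $I$. So $G^{\otimes n}$ and $H^{\otimes n}$ are the Gram matrices of unit vectors $\theta_i,\phi_i\in\mathbb R^{3^n}$ that form an orthonormal family of $5^n$ slices.

Let $z\mapsto z'$ be the conjugation of $\mathbb Q(\sqrt5)$, so that $\tau'=-\tau^{-1}$. The matrices $G'=I-\tau A$ and $H$ have the same kernel, namely $\ker(A-\tau^{-1}I)$. They therefore have the same row space, and so do their tensor powers. For $c\in\mathbb Z[\tau]^{5^n}$, it follows that

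$$
\sum_ic_i\theta_i=0\iff G^{\otimes n}c=0\iff H^{\otimes n}c'=0\iff\sum_ic_i'\phi_i=0 .
$$

The quotient of $\mathbb Z[\tau]^{5^n}$ by these relations is a free abelian group of rank $2\cdot3^n$. The maps $Uc=\sum c_i\theta_i$ and $Vc=\sum c_i'\phi_i$ are well defined and injective on it. The image of $\mathbb Z[\tau]e_i$ has rank two, and it is mapped into $\mathbb R\theta_i$ and $\mathbb R\phi_i$. Lemma 2 thus applies with $s/r=3^{-n}$, and we sum over the $5^n$ slices. $\blacksquare$

## B On Generalized Slicing Redundancy

Fayad and Ibrahim (2023, Appendix E) also define policies on pairs of Stiefel manifolds. The information in such a slice depends only on the two column spaces. We therefore describe it by orthogonal projections $P,Q$ of rank $k$, and its information is $\mathcal I(PX;QY)$.

Put $\beta(\sigma)=\|\int P\otimes Q\,d\sigma\|$. In Definition 2, replace $\theta_i\perp\theta_j$ by $P_iP_j=0$, and $\phi_i\perp\phi_j$ by $Q_iQ_j=0$. Call a family *orthogonal* if, for all $i\ne j$, either $P_iP_j=0$ or $Q_iQ_j=0$.

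**Theorem 4.** *For slices of higher rank and normalized pairs, the following hold.*

1. *$\mathcal{SI}_\sigma\le\sqrt{\beta(\sigma)}\;\mathcal I$. In particular, the informations of $m$ orthogonal slices sum to at most $\sqrt m\,\mathcal I$.*
2. *A finite family satisfies the analogue of (3) for all normalized pairs if and only if it is decomposable.*
3. *For every $\eta>0$, there are arbitrarily large $m$, a rank $k\le m^\eta$, an orthogonal family of $m$ slices onto coordinate subspaces of rank $k$, and a normalized pair for which the sum is at least $m^{1/2-\eta}\,\mathcal I$.*

*Proof.* **1.** The proof of Theorem 1(4) does not use the rank. For an orthogonal family, the projections $P_i\otimes Q_i$ have orthogonal ranges, so equal weights give $\beta=1/m$.

**2.** The proof of sufficiency is unchanged. For necessity, choose uniformly random unit vectors $\theta_i$ and $\phi_i$ in the ranges of $P_i$ and $Q_i$. Almost surely, $\theta_i^\top\theta_j\ne0$ whenever $P_iP_j\ne0$, and likewise for the $\phi_i$. Theorem 3 and data processing then give a violation.

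**3.** Fix $n\ge3$ with $1/(2n-2)\le\eta$, and let $q=2^h$. Let $\mathcal C$ be the space of functions $\mathbb F_q^n\to\mathbb F_q$ whose sum over every affine line is zero.

**Step 1: For large $h$, $\dim\mathcal C\ge q^n/2$.** This is due to Guo et al. (2013), and we recall the argument. Fix $w$ with $2^w\ge n$. Consider a monomial $z_1^{e_1}\cdots z_n^{e_n}$, with $0\le e_j<q$, such that all the $e_j$ have zero digits in a common block of $w$ consecutive binary positions among the $h$.

By Lucas' theorem, its restriction to a line is a combination of powers $t^{f_1+\dots+f_n}$, where the binary digits of $f_j$ are a subset of those of $e_j$. Such a power sums to zero over $\mathbb F_q$ unless its exponent is a positive multiple of $q-1$.

Multiplication by $2$ modulo $q-1$ rotates the $h$ digits. After rotating the zero block to the top, the $f_j$ have sum at most $n(2^{h-w}-1)<q-1$. So their original sum is divisible by $q-1$ only if they all vanish. Hence the monomial lies in $\mathcal C$.

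The fraction of monomials with no such block is at most $(1-2^{-nw})^{\lfloor h/w\rfloor}$, which tends to zero.

**Step 2: Two sides with independent coordinates.** Call a set of points *free* if $\mathcal C$ realizes every assignment of values on it. The free sets are the independent sets of a matroid. By Step 1, some free set has at least $q^n/2$ points, and all of its translates are free. Averaging over translates shows that every set $E$ of points has rank at least $|E|/2$.

The theorem of Edmonds (1965) states that this rank condition allows the ground set to be partitioned into two independent sets. Call them $\mathcal X$ and $\mathcal Y$.

Let $c$ be uniform on $\mathcal C$. Its restrictions $c_{\mathcal X}$ and $c_{\mathcal Y}$ each have independent uniform coordinates, so

$$
\mathcal I(c_{\mathcal X};c_{\mathcal Y})=(q^n-\dim\mathcal C)\log q\le\tfrac12q^n\log q .
$$

On a line $\ell$, the $q$ values satisfy a linear equation. Hence

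$$
\mathcal I(c_{\ell\cap\mathcal X};c_{\ell\cap\mathcal Y})\ge q\log q-(q-1)\log q=\log q .
$$

**Step 3: Gaussian slices.** Divide $\mathbb R$ into $q$ intervals of equal Gaussian measure, indexed by $\mathbb F_q$. Given $c$, independently replace each symbol by a standard Gaussian variable conditioned to lie in the corresponding interval. This produces a normalized pair $(X,Y)$, with coordinates indexed by $\mathcal X$ and $\mathcal Y$, and leaves the informations in Step 2 unchanged.

Each line gives the slice onto the coordinates $\ell\cap\mathcal X$ and $\ell\cap\mathcal Y$. Two lines share at most one point, so the family is orthogonal. Pad each slice with its own fresh independent coordinates to make both ranks equal to $k=q$.

There are $m\ge q^{2n-2}$ lines, so $k\le m^\eta$. The ratio of the sum to $\mathcal I(X;Y)$ is at least

$$
\frac{2m}{q^n}\ge m^{1/2-1/(2n-2)}\ge m^{1/2-\eta}.\qquad\blacksquare
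$$
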